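\documentclass[11pt,onecolumn]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\xtrue}{\widetilde{x}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\soft}{\mathrm{S}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\supp}{\mathrm{supp}\,}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\xmin}{x_{\min}}
\newcommand{\xmax}{x_{\max}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\title{Optimal threshold control of the proximal gradient method:\\ the exact false-alarm rate of Gaussian sparse recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
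Feedback on the thresholds of the proximal gradient method can remove the bias of $\ell_1$ regularization. In experiments, it also keeps wrong components out of the iterates. This work determines how far the second effect can go. We consider Gaussian measurements of a vector in $\R^n$ with i.i.d.\ symmetric components, whose non-zero magnitudes are bounded above and below. The sparsity and the number of measurements are proportional to $n$. For each error level above that of Bayes-optimal message passing, we find the exact limiting fraction of components that must be wrongly activated on the way to it. This fraction is positive and equals the value of a Brownian stopping problem, which we solve. At a fixed positive noise level, the lower bound holds for every first-order method with $o(n)$ iterations; it extends to vanishing noise under a tighter limit on the iterations. A single method, which knows the signal law and integrates orthogonalized gradients, approaches the bound at all error levels simultaneously. For small noise and enough measurements, it yields a threshold controller that converges linearly to the unbiased oracle solution, with a false-alarm rate arbitrarily close to the optimum.
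\end{abstract}

\section{Introduction}\label{sec:IN}
Sparse models are commonly estimated by adding an $\ell_1$ penalty to a least-squares cost \cite{tib96} and running the proximal gradient method, known in this setting as the iterative shrinkage-thresholding algorithm (ISTA, \cite{dau04}). The procedure has two weaknesses. Its limit is biased, and its iterates pass through supports that contain many wrong components.

Cerone, Fosson, Re and Regruto \cite{cer25} treat the vector of thresholds as a control input. Their integral controller, I-ISTA, is proved to remove the bias for a class of strongly convex costs. Their simulations show a second effect: from underdetermined Gaussian measurements, I-ISTA finds the support without a transient phase of false positives. The survey \cite{bal26} presents this reduction of the overshoot as a main benefit of the control approach.

We call a zero component that becomes active at some iteration a \emph{false alarm}. As observed in \cite{cer25}, false alarms matter when the iterates are acted upon, for instance when the support lists the sensors believed to be under attack. They also have a computational price, because solvers that cache the Gram matrix compute one column for each variable that is ever active \cite{fri10}. It is therefore natural to ask whether a good enough controller can eliminate false alarms and, if not, how many the best controller raises.

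We answer this question for Gaussian matrices and random signals with linear sparsity, as specified in Assumption \ref{ass:model}. The contributions are the following.
\begin{enumerate}
\item We determine the optimal tradeoff between error and false alarms (Theorem \ref{th:main}). For $D$ above the error of Bayes-optimal message passing, reaching squared error $Dn$ costs $(\Phi(D)+o(1))n$ false alarms, where $\Phi(D)>0$ is the value of a scalar stopping problem. The lower bound covers arbitrary adaptive and randomized first-order methods whose number of iterations $K$ satisfies $K\log(2+1/\sigma_n)=o(n)$, where $\sigma_n>0$ is the noise level.
\item We solve the stopping problem by a forward recursion (Proposition \ref{prop:lazy}). The solution does not depend on the target error, so one trajectory is nearly optimal at every accuracy.
\item For small noise and enough measurements, we construct a threshold controller that drives ISTA to the least-squares solution on the true support, with a nearly minimal number of false alarms (Theorem \ref{th:ista}). For very sparse signals we compute the exponent of this number. It improves on that of the Lasso path unless all non-zero magnitudes are equal (Proposition \ref{prop:sparse}).
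\end{enumerate}
In particular, in this regime no controller can build the support entirely from below. The optimal controller is not I-ISTA: it uses the law of the signal, and it integrates the gradients after orthogonalizing them.

Sec.~\ref{sec:PS} states the problem and reviews related work. Sec.~\ref{sec:PA} solves the stopping problem and builds the method. Sec.~\ref{sec:CA} proves optimality and convergence, Sec.~\ref{sec:ER} treats very sparse signals, and Sec.~\ref{sec:C} concludes.

\section{Problem Statement}\label{sec:PS}
We observe $y=A\xtrue+\sigma_n w$ and set $f(x)=\frac12\|Ax-y\|^2$, where $\|\cdot\|$ is the Euclidean norm. We write $S=\supp\xtrue$.

\begin{assumption}\label{ass:model}
The matrix $A\in\R^{m\times n}$ has i.i.d.\ $\mathcal N(0,1/m)$ entries, $w\sim\mathcal N(0,I_m)$, and $A,w,\xtrue$ are independent. The components of $\xtrue$ are i.i.d.\ copies of a variable $X$ that is zero with probability $1-\epsilon\in(0,1)$ and otherwise has a symmetric law $\nu$ on $\{\xmin\le|x|\le\xmax\}$, with $\xmin>0$. As $n\to\infty$, the law of $X$ is fixed, $m/n\to\delta\in(0,\infty)$ and $\sigma_n\to\sigma\in[0,\infty)$.
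\end{assumption}
This assumption is in force throughout. The experiments of \cite{cer25} use the same matrices, with magnitudes uniform in $(1,2)$. ``With high probability'' means with probability tending to one.

The controlled ISTA with stepsize $\tau$ is
\begin{equation}\label{ista}
x(k+1)=\soft_{\tau\lambda(k)}\big(x(k)-\tau\nabla f(x(k))\big),\qquad x(0)=0,
\end{equation}
where $\soft$ is componentwise soft thresholding. A \emph{threshold controller} chooses $\lambda(k)\in\R_+^n$ from the values of $x$, $f$ and $\nabla f$ observed up to time $k$.

The lower bounds concern a larger class. A \emph{first-order method} knows $y$, the parameters of the model and a private random seed. At iteration $k$ it chooses $x(k)\in\R^n$ and receives $Ax(k)$; then it chooses $u(k)\in\R^m$ and receives $A^\top u(k)$. Each choice is an arbitrary measurable function of what has been seen. This class contains all threshold controllers, I-ISTA, accelerated methods, and approximate message passing (AMP, \cite{don09}). The number of false alarms up to time $k$ is
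\[
N(k)=\Big|\bigcup_{l\le k}\supp x(l)\setminus S\Big|.
\]
We use the cumulative count because $\nabla f$ is affine: a method could hide an instantaneous overshoot by splitting one iterate into several sparser ones.

\begin{problem}\label{thep}
Given $D\in(0,\E X^2)$, find the smallest asymptotic value of $N(K)/n$ that is compatible with $\|x(K)-\xtrue\|^2\le Dn$. Moreover, design a threshold controller that makes \eqref{ista} converge to an unbiased solution with the fewest false alarms.
\end{problem}
Some limit on $K$ is necessary, since $m$ products with $A^\top$ reveal the whole matrix. For the lower bounds only, we require the following.
\begin{assumption}\label{ass:K}
$\sigma_n>0$, and the deterministic number of iterations $K=K_n$ satisfies $K\log(2+1/\sigma_n)=o(n)$.
\end{assumption}
Remark \ref{rem:noise} discusses noiseless data.

\subsection{Related literature}
Trajectories without false alarms are known under coherence or irrepresentability conditions, both for thresholding with continuation \cite{jia17} and for Bregman dynamics, which also integrate the gradient \cite{osh16}. For Gaussian matrices and $s$ non-zero components, about $2s\log(n-s)$ measurements suffice for exact selection by the Lasso \cite{wai09} and by orthogonal matching pursuit \cite{fle12}. These conditions fail when $s$ and $m$ are proportional to $n$.

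In the proportional regime, the closest work is that of Su, Bogdan and Cand\`es \cite{su17}. They prove that false discoveries occur early on the Lasso path and give a sharp tradeoff with the true positive rate. Su \cite{su18} locates the first false variable for the Lasso, least angle regression and forward stepwise selection. These results describe specific procedures, while Problem \ref{thep} optimizes over all of them.

Celentano, Montanari and Wu \cite{cel20} and Montanari and Wu \cite{mon22} show that Bayes-optimal AMP has the smallest error among Lipschitz first-order methods with a fixed number of iterations. They place no constraint on the supports, and the iterates of that algorithm are dense. Their result identifies the endpoint of the curve that we compute.

Several of our tools come from earlier work. Gaussian conditioning is used as in \cite{bol14,bay11,bra20}, and orthogonalization as in \cite{mon22}. Likelihood ratios were applied to adaptive matrix-vector queries in \cite{sim18}, and a Brownian motion describes the false correlations of matching pursuit in \cite{fle12}. Accumulating orthogonalized correlations is an idea from the decoding of sparse superposition codes \cite{jos14,bar12}. Lemma \ref{lem:comp} is a comparison argument of the kind used for Brownian particles with selection \cite{dem19}. To our knowledge, the reduction of Problem \ref{thep} to a stopping problem and the resulting tradeoff are new.

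\section{Proposed approach}\label{sec:PA}
The guiding idea is that gradients reveal $\xtrue$ through a Gaussian channel. Its signal-to-noise ratio $\gamma$ can grow only if the iterates already approximate $\xtrue$ well enough. A method must therefore activate components before it is sure about them, and the best method does so as late as possible.

\subsection{A scalar stopping problem}
Let $B$ be a standard Brownian motion independent of $X$, and let $Z_\gamma=\gamma X+B_\gamma$. We denote by $\Pb_0$ the law given $X=0$. On $[0,\gamma]$, the law of $Z$ has density $L_\gamma(Z_\gamma)$ with respect to $\Pb_0$, where $L_\gamma(z)=\E\, e^{Xz-\gamma X^2/2}$. The posterior mean of $X$ is $\widehat X_\gamma=\psi_\gamma(Z_\gamma)$, with $\psi_\gamma=L_\gamma'/L_\gamma$. Set
\[
\mmse(\gamma)=\E(X-\widehat X_\gamma)^2,\qquad H_\gamma=\psi_\gamma^2L_\gamma .
\]
Since $X$ is symmetric, $L_\gamma$ is even and convex, and $\psi_\gamma$ is odd and increasing. Hence $H_\gamma(z)$ is a non-decreasing function of $|z|$.

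An \emph{alarm time} is a stopping time $\zeta\in[0,\infty]$ for the filtration generated by $Z$ and an independent seed. Among the estimators that vanish before the alarm, the smallest error at time $\gamma$ is
\begin{equation}\label{err}
\err_\zeta(\gamma)=\E X^2-\E[\widehat X_\gamma^2;\zeta\le\gamma]=\mmse(\gamma)+\E_0[H_\gamma(Z_\gamma);\zeta>\gamma].
\end{equation}
It is non-increasing in $\gamma$, because $\widehat X_\gamma^2$ is a submartingale. Define the error budget and its inverse by
\[
c(\gamma)=\delta\,(1/\gamma-\sigma^2),\qquad \Gamma(D)=(\sigma^2+D/\delta)^{-1}.
\]
The function that solves Problem \ref{thep} is
\begin{equation}\label{Phi}
\Phi(D)=\inf\Big\{(1-\epsilon)\,\Pb_0\big(\zeta\le\Gamma(D)\big)\ :\ \err_\zeta(\gamma)\le c(\gamma)\text{ for all }\gamma\in(0,\Gamma(D)]\Big\}.
\end{equation}
It is non-increasing in $D$. We call $D\in(0,\E X^2)$ \emph{accessible} if
\[
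\kappa(D):=\inf_{0<\gamma\le\Gamma(D)}\big(c(\gamma)-\mmse(\gamma)\big)>0.
\]
The first solution of $\mmse(\gamma)=c(\gamma)$ is the fixed point of the state evolution of Bayes-optimal AMP. Thus the accessible levels are those above the limiting error of that algorithm.

We now solve \eqref{Phi}. A \emph{level rule} on times $0<s_0<s_1<\cdots$ is an alarm time of the form $\min\{s_i:|Z_{s_i}|\ge\ell_i\}$, with deterministic $\ell_i\in[0,\infty]$ and $\min\emptyset=\infty$.

\begin{lemma}\label{lem:comp}
Let $\zeta'$ be a level rule and $\zeta$ any alarm time. Suppose that $\Pb_0(\zeta'\le s_j)\le\Pb_0(\zeta\le s_j)$ for all $j\le i$, with equality for $j=i$. Then $\err_{\zeta'}(s_i)\le\err_\zeta(s_i)$.
\end{lemma}
\begin{proof}
Let $F_j(u)=\Pb_0(\zeta>s_j,|Z_{s_j}|\le u)$, and define $F_j'$ in the same way from $\zeta'$. We show by induction that $F'_j\ge F_j$ for $j\le i$.

Put $G_j(u)=\Pb_0(\zeta'\ge s_j,|Z_{s_j}|\le u)$. Clearly $G_0\ge F_0$. For $j\ge1$, the function $z\mapsto\Pb_0(|Z_{s_j}|\le u\mid Z_{s_{j-1}}=z)$ is non-negative and non-increasing in $|z|$. Therefore $F_{j-1}'\ge F_{j-1}$ and the Markov property give
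\[
G_j(u)\ge\Pb_0(\zeta>s_{j-1},|Z_{s_j}|\le u)\ge F_j(u).
\]
A level rule removes the largest values of $|Z_{s_j}|$, so $F_j'=\min\{G_j,\Pb_0(\zeta'>s_j)\}$. Both terms are at least $F_j$, which closes the induction.

For $j=i$, the two measures have equal mass. Hence the non-decreasing function $H_{s_i}$ has a smaller integral against $dF_i'$ than against $dF_i$, and \eqref{err} concludes the proof.
\end{proof}

Fix an accessible $D$, and write $\Gamma=\Gamma(D)$ and $\kappa=\kappa(D)$. A \emph{grid} is a sequence $\Gamma(\E X^2)=s_0<\dots<s_M=\Gamma$, and its mesh is $\omega=\max_{i\ge1}(c(s_{i-1})-c(s_i))$. The \emph{lazy rule} $\zeta^\circ$ is the level rule in which each $\ell_i$, in turn, is the largest level such that $\err_{\zeta^\circ}(s_i)\le c(s_i)$. Explicitly, starting from a unit mass $p_{-1}$ at the origin and $s_{-1}=0$, we set
\begin{equation}\label{lazy}
p_i=\big(p_{i-1}*\mathcal N(0,s_i-s_{i-1})\big)\,\I_{(-\ell_i,\ell_i)},
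\end{equation}
with the largest $\ell_i\in[0,\infty]$ for which $\int H_{s_i}p_i\le c(s_i)-\mmse(s_i)$. Then $\Pb_0(\zeta^\circ\le s_i)=1-\int p_i$.

\begin{proposition}\label{prop:lazy}
Let $D$ be accessible and fix a grid.
\begin{enumerate}
\item[(a)] If $\err_\zeta(s_j)\le c(s_j)$ for all $j\le i$, then $\Pb_0(\zeta^\circ\le s_i)\le\Pb_0(\zeta\le s_i)$.
\item[(b)] If $\eta\ge0$ and $\err_\zeta(s_i)\le c(s_i)+\eta$ for all $i$, then $\Phi(D)\le(1-\epsilon)\Pb_0(\zeta\le\Gamma)+(\eta+\omega)/\kappa$.
\item[(c)] $0\le\Phi(D)-(1-\epsilon)\big(1-\int p_M\big)\le\omega/\kappa$.
\item[(d)] $\Phi(D)\ge(1-\epsilon)\,e^{-\Gamma\xmax^2}(\E X^2-D)^2/\xmax^4>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Assume the claim for the indices below $i$. Then we can replace $\ell_i$ by a level $\ell$ for which the modified rule stops by time $s_i$ with $\Pb_0$-probability exactly $\Pb_0(\zeta\le s_i)$. By Lemma \ref{lem:comp}, the modified rule meets the constraint at $s_i$. Hence $\ell_i\ge\ell$, which is the claim.

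(b) By monotonicity, $\err_\zeta\le c+\eta+\omega$ on $[s_0,\Gamma]$. On $(0,s_0]$ we have $\err_\zeta\le\E X^2\le c$. Let $\zeta_p$ equal $0$ with probability $p$ and $\zeta$ otherwise. Then
\begin{equation}\label{mix}
\err_{\zeta_p}=(1-p)\err_\zeta+p\,\mmse\le c+\eta+\omega-p\kappa\quad\text{on }(0,\Gamma],
\end{equation}
and the cost grows by at most $p$. Take $p=(\eta+\omega)/\kappa$. If this number exceeds one, the claim follows from $\Phi(D)\le1$.

(c) Apply (a) to every feasible $\zeta$, and (b) to $\zeta^\circ$.

(d) For a feasible $\zeta$, the constraint at $\Gamma$ gives $\xmax^2\,\Pb(\zeta\le\Gamma)\ge\E X^2-D$. By the Cauchy--Schwarz inequality,
\[
\Pb(\zeta\le\Gamma)^2\le\E_0\big[L_\Gamma(Z_\Gamma)^2\big]\,\Pb_0(\zeta\le\Gamma)\le e^{\Gamma\xmax^2}\,\Pb_0(\zeta\le\Gamma).\qedhere
\]
\end{proof}
Thus \eqref{lazy} computes $\Phi$ with a certified error. By (a), raising an alarm early never saves alarms later.

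\subsection{From the stopping rule to a controller}\label{sec:ctrl}
We record the products with $A$ in orthogonal coordinates, in \emph{rounds}. Round $0$ sets $Q_0=\{0\}\subset\R^n$, $e_0=0$ and $u_0=y/\|y\|$. A round $t\ge1$ is of one of two types.
\begin{itemize}
\item A \emph{column round} picks a unit vector $e_t\perp Q_{t-1}$ and sets $Q_t=Q_{t-1}+\R e_t$. It writes the component of $Ae_t$ orthogonal to $u_0,\dots,u_{t-1}$ as $\beta_tu_t$, with $\beta_t\ge0$ and $\|u_t\|=1$.
\item A \emph{row round} sets $e_t=0$ and $Q_t=Q_{t-1}$, and picks a unit vector $u_t\perp u_0,\dots,u_{t-1}$.
\end{itemize}
Let $P_t$ be the projector onto $Q_t^\perp$. Every round records $h_t=\sqrt m\,P_tA^\top u_t$. Since $AQ_{t}\subseteq\mathrm{span}(u_0,\dots,u_{t})$, we have
\begin{equation}\label{rec}
A^\top u_t=\beta_te_t+h_t/\sqrt m,\qquad Ae_t=\sum_{i\le t}\big(e_t^\top A^\top u_i\big)u_i .
\end{equation}
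Any first-order method can be simulated in this way. A vector $x(k)$ or $u(k)$ outside the current span starts a round with its normalized orthogonal component, and \eqref{rec} supplies the answer.

We now define the proposed method. Fix an accessible $D_0$ and $\eta\in(0,1)$, and put $\kappa'=\eta\kappa(D_0)/4$. Take the lazy rule on a grid for $D_0$ of mesh at most $\kappa'$, and replace it by $0$ with probability $\eta/2$. By \eqref{mix} and Proposition \ref{prop:lazy}(a), the resulting alarm time $\zeta$ satisfies
\begin{equation}\label{strict}
\begin{split}
&\err_\zeta\le c-\kappa'\ \text{ on }(0,\Gamma(D_0)],\\
&(1-\epsilon)\Pb_0(\zeta\le\Gamma(D))\le\Phi(D)+\eta/2\ \text{ for all }D\in[D_0,\E X^2).
\end{split}
\end{equation}

Next, we construct times $\gamma_t$ and a level rule $\zeta'$ on them, with levels $\ell'_t$. Start from $\gamma_0=\Gamma(\E X^2)$. As long as $\gamma_t\le\Gamma(D_0)$, choose $\ell'_t$ and then $\gamma_{t+1}$ so that
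\begin{equation}\label{times}
\Pb_0(\zeta'\le\gamma_t)=\Pb_0(\zeta\le\gamma_t),\qquad c(\gamma_{t+1})=\err_{\zeta'}(\gamma_t).
\end{equation}
Lemma \ref{lem:comp} and \eqref{strict} give $0<c(\gamma_{t+1})\le c(\gamma_t)-\kappa'$. Hence the construction ends after at most $\E X^2/\kappa'$ steps.

Set $\bar a_0=\sqrt{\gamma_0}$ and $\bar a_t=-\sqrt{\gamma_t-\gamma_{t-1}}$ for $t\ge1$. The iterates of the method are the vectors $q_t$ given by $q_0=0$, $z_{-1}=0$, $J_0=\emptyset$ and
\begin{equation}\label{method}
\left\{\begin{aligned}
z_t&=z_{t-1}+\bar a_th_t+\bar a_t^2q_t\\
J_{t+1}&=J_t\cup\{j:|z_{t,j}|\ge\ell'_t\}\\
q_{t+1,j}&=\psi_{\gamma_t}(z_{t,j})\,\I\{j\in J_{t+1}\}.
\end{aligned}\right.
\end{equation}
Here round $t\ge1$ is the column round started by $q_t$. We will see that it is well defined with high probability.

The method needs only $f(0)$ and the gradients $\nabla f(q_t)$. Indeed, $A^\top u_0=-\nabla f(0)/\sqrt{2f(0)}$, and $A^\top Ae_t$ is a known combination of the vectors $\nabla f(q_i)-\nabla f(0)$. By \eqref{rec},
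\[
\beta_tA^\top u_t=A^\top Ae_t-\sum_{i<t}\big(e_t^\top A^\top u_i\big)A^\top u_i,
\]
and the inner product of this vector with $e_t$ is $\beta_t^2$. Thus $z_t$ is an integrator of orthogonalized gradients, and a component is activated when its integrator crosses a level.

\begin{lemma}\label{lem:emul}
Suppose that $A^\top y$ has no zero component. Any method that uses only $f(0)$ and gradients can be run by a threshold controller, with four steps of \eqref{ista} per gradient and no additional false alarms.
\end{lemma}
\begin{proof}
Large thresholds send any state to $0$. From $0$, one step reaches any point whose $j$th component lies between $0$ and $\tau(A^\top y)_j$ for every $j$. By splitting its components according to sign, we can write any $q$ as $r(q'-q'')$, where $r>0$ and $q',q''$ are such points, supported in $\supp q$. The controller visits $0\to q'\to0\to q''\to0$ and computes $\nabla f(q)=\nabla f(0)+r(\nabla f(q')-\nabla f(q''))$.
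\end{proof}
The hypothesis holds almost surely on $\{\xtrue\ne0\}$.

\section{Optimality and convergence analysis}\label{sec:CA}
We first compute the law of the rounds. Then we reduce any method to a strategy for the Brownian channel, and any such strategy to an alarm time. The letter $C$ denotes constants independent of $n$ and of the method.

Define
\[
v_t=P_t\xtrue,\qquad d_t^2=\|v_t\|^2+m\sigma_n^2,\qquad d_{-1}=R:=(\xmax^2n+m\sigma_n^2)^{1/2}.
\]
The sequence $d_t$ is non-increasing. To unify the notation, put $\beta_0=\|y\|/R$. In a row round, let $\beta_t\geq0$ be an independent dummy variable such that $m\beta_t^2$ is chi-squared with $m-t$ degrees of freedom.

\begin{lemma}\label{lem:law}
For $t<\min\{m,n\}$, and as long as $d_t>0$,
\begin{equation}\label{law}
\beta_t=\chi_t\frac{d_t}{d_{t-1}},\qquad h_t=a_tv_t+P_tg_t-\frac{v_t^\top g_t+\sigma_n\sqrt m\,g_t'}{d_t^2}\,v_t,
\end{equation}
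where
\begin{equation}\label{gain}
a_0=\frac{\sqrt m\,\chi_0}{d_0},\qquad a_t=-\frac{\sqrt m\,\chi_t\,e_t^\top\xtrue}{d_{t-1}d_t}\quad(t\ge1),\qquad \sum_{i\le t}\frac{a_i^2}{\chi_i^2}=\frac{m}{d_t^2}.
\end{equation}
Given $\xtrue$, the seed and the earlier rounds, the variables $\chi_t\ge0$, $g_t$, $g_t'$ and $u_t$ are independent. Moreover, $m\chi_t^2$ is chi-squared with $m-t$ degrees of freedom, and $(g_t,g_t')\sim\mathcal N(0,I_{n+1})$. Outside row rounds, $u_t$ is uniform among the unit vectors orthogonal to $u_0,\dots,u_{t-1}$.
\end{lemma}
\begin{proof}
Condition on $\xtrue$ and the seed. Let $\bar A=[A,\ w/\sqrt m]$ and $\bar x=(\xtrue,\sigma_n\sqrt m)$, so that $y=\bar A\bar x$. Regard $\R^n$ as a subspace of $\R^{n+1}$, and put
\[
\bar Q_t=Q_t+\R\bar x,\qquad U_t=\mathrm{span}(u_0,\dots,u_t),\qquad \bar v_t=(v_t,\sigma_n\sqrt m),
\]
with $\bar Q_{-1}=U_{-1}=\{0\}$. The induction hypothesis is that, before round $t$, we have $\bar A\bar Q_{t-1}\subseteq U_{t-1}$ and the block of $\bar A$ from $\bar Q_{t-1}^\perp$ to $U_{t-1}^\perp$ is conditionally Gaussian with i.i.d.\ $\mathcal N(0,1/m)$ entries.

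In a column round, $d_{t-1}^2=d_t^2+(e_t^\top\xtrue)^2$. The component of $e_t$ orthogonal to $\bar Q_{t-1}$ is $(d_t/d_{t-1})\,b_t$, where
\[
b_t=\frac{d_t}{d_{t-1}}e_t-\frac{e_t^\top\xtrue}{d_{t-1}d_t}\bar v_t
\]
is a unit vector. In round $0$ we take $b_0=\bar x/d_0$. In both cases the round reveals the image of $b_t$ under the block. This image is $\chi_tu_t$, with the stated laws, which gives the formula for $\beta_t$. The columns of the block orthogonal to $b_t$ are independent of it. Therefore
\[
\bar A^\top u_t=\chi_tb_t+\Pi_t(g_t,g_t')/\sqrt m,
\]
where $\Pi_t$ projects onto $\bar Q_t^\perp$, and we complete the Gaussian vector on $\bar Q_t$ with independent variables. In a row round the same formula holds without its first term. In every case, the block from $\bar Q_t^\perp$ to $U_t^\perp$ is independent of what has been revealed, which closes the induction.

Projecting the last display onto $Q_t^\perp\subseteq\R^n$ gives \eqref{law}. The sum in \eqref{gain} telescopes, because $(e_t^\top\xtrue)^2/(d_{t-1}d_t)^2=d_t^{-2}-d_{t-1}^{-2}$.
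\end{proof}

Now let $Z(\gamma)=\gamma\xtrue+B(\gamma)$, where $B$ is an independent standard Brownian motion in $\R^n$. A \emph{channel strategy of dimension $T$} is an increasing family of subspaces $Q(\gamma)\subseteq\R^n$, of dimension at most $T$, such that $Q(\gamma)$ is determined by an independent seed and by $Z$ on $[0,\gamma]$. We write $\supp Q$ for the union of the supports of the vectors in $Q$.

\begin{lemma}\label{lem:red}
Let Assumption \ref{ass:K} hold. Fix $D\in(0,\E X^2)$, $\phi\ge0$ and $\eta\in(0,1)$. For large $n$, uniformly over first-order methods,
\[
\Pb\big(\|x(K)-\xtrue\|^2\le Dn,\ N(K)\le\phi n\big)\le e^{-\eta^2m/2}+e^{o(n)}\sup\Pb(\mathcal S).
\]
The supremum is over channel strategies of dimension $T=2K+1$, and $\mathcal S$ is the event that, for all $\gamma\in(0,\Gamma(D)]$,
\begin{equation}\label{S}
|\supp Q(\gamma)\setminus S|\le\phi n,\qquad \dist^2(\xtrue,Q(\gamma))+m\sigma_n^2\le(1+3\eta)^2\,m/\gamma .
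\end{equation}
\end{lemma}
\begin{proof}
Simulate the method by rounds $0,\dots,T$, adding row rounds at the end if necessary. Then $Q_T$ is the span of $x(0),\dots,x(K)$.

Let $\chi=(\chi_0,\dots,\chi_T)$. The variable $\|\chi-\E\chi\|$ is an $m^{-1/2}$-Lipschitz function of standard Gaussians. Since $\mathrm{Var}\,\chi_i\le1/m$, its mean is at most $\sqrt{(T+1)/m}\le\eta$. Hence it exceeds $2\eta$ with probability at most $e^{-\eta^2m/2}$.

For $t\le T$, let $\mathcal A_t$ be the event that $t$ is the first index with $\|v_t\|^2\le Dn$, and that
\[
|\supp Q_t\setminus S|\le\phi n,\qquad\sum_{i<t}(\chi_i-\E\chi_i)^2\le4\eta^2 .
\]
It suffices to prove $\Pb(\mathcal A_t)\le e^{o(n)}\sup\Pb(\mathcal S)$ uniformly in $t$. For $t=0$, use the strategy $Q\equiv\{0\}$. Let $t\ge1$. The space $Q_t$ is chosen before round $t$ is answered, and $\chi_i=\beta_id_{i-1}/d_i$. Thus $\mathcal A_t$ is a condition on $\xtrue$, the seed and the records $(\beta_i,u_i,h_i)_{i<t}$. We also regard $\chi_i$ and $a_i$ as functions of these quantities.

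\emph{Step 1: bounds on the densities.} On $\mathcal A_t$ we have $\sqrt{Dn}\le d_i\le R\le C\sqrt n$ for $-1\le i<t$. A chi distribution has density at most one, so the conditional density of $\beta_i$ is at most $C\sqrt n$.

Given also $\beta_i$ and $u_i$, the vector $h_i$ is Gaussian on $Q_i^\perp$, with mean $a_iv_i$ and covariance $P_i-v_iv_i^\top/d_i^2$. This covariance has one eigenvalue equal to $m\sigma_n^2/d_i^2\le1$, and the others equal one. Let $\varphi_i$ be the standard Gaussian density on $Q_i^\perp$. The density of $h_i$ is then at most
\[
\frac{d_i}{\sigma_n\sqrt m}\,\varphi_i(h-a_iv_i)\le\frac{C\sqrt n}{\sigma_n}\int_{|a_i'-a_i|\le1/R}\varphi_i(h-a_i'v_i)\,da_i' .
\]
The last inequality follows from $\varphi_i(z-rv_i)+\varphi_i(z+rv_i)\ge2e^{-1/2}\varphi_i(z)$, which holds for $|r|\le1/R$ because $\|v_i\|\le R$.

\emph{Step 2: freezing the scalars.} For deterministic $\beta,a'\in\R^t$, let $\Pb_{\beta,a'}$ be the model in which the $\beta_i$ are the given numbers, the $u_i$ are generated as in Lemma \ref{lem:law}, and
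\[
h_i=P_i(a_i'\xtrue+g_i)
\]
with independent standard Gaussians $g_i$. The method is still well defined, through \eqref{rec}. Let $\mathcal A_t'$ be the intersection of $\mathcal A_t$ with $\{|a_i'-a_i|\le1/R\text{ for all }i<t\}$. Step 1 and Tonelli's theorem give
\begin{equation}\label{mixture}
\Pb(\mathcal A_t)\le(Cn/\sigma_n)^t\iint\Pb_{\beta,a'}(\mathcal A_t')\,d\beta\,da' .
\end{equation}
Put $\gamma_i'=\sum_{l\le i}a_l'^2$. On $\mathcal A_t'$ we have $\chi_l\le1+2\eta$ for $l<t$, so \eqref{gain} implies
\begin{equation}\label{snr}
\sqrt{\gamma_i'}\le(1+2\eta)\frac{\sqrt m}{d_i}+\frac{\sqrt T}{R}\le(1+3\eta)\frac{\sqrt m}{d_i}\qquad(i<t).
\end{equation}
In particular, $\|a'\|\le C$. Moreover, $\sum_{i<t}(1-d_i/d_{i-1})^2\le\log(R/d_{t-1})\le C$, so $\beta$ lies within distance $C$ of $(\E\chi_i)_{i<t}$. The integrand in \eqref{mixture} therefore vanishes outside a product of two fixed balls of radius $C$ in $\R^t$, whose volume is at most $(C/t)^t$. It follows that
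\[
\Pb(\mathcal A_t)\le\Big(\frac{Cn}{\sigma_nt}\Big)^t\sup_{\beta,a'}\Pb_{\beta,a'}(\mathcal A_t').
\]
By Assumption \ref{ass:K}, the prefactor is at most $e^{o(n)}$, uniformly in $t\le T$. Discarding a null set, we may restrict the supremum to vectors $a'$ with no zero component.

\emph{Step 3: the channel strategy.} Put $\gamma'_{-1}=0$ and $\gamma_t'=\infty$. Realize $\Pb_{\beta,a'}$ by setting
\[
a_i'\xtrue+g_i=\big(Z(\gamma_i')-Z(\gamma_{i-1}')\big)/a_i'\qquad(i<t).
\]
Define $Q(\gamma)=Q_i$ for $\gamma_{i-1}'\le\gamma<\gamma_i'$ and $0\le i\le t$. Since $Q_i$ depends only on the rounds before $i$, this is a channel strategy. On $\mathcal A_t'$, the first inequality in \eqref{S} holds because $Q(\gamma)\subseteq Q_t$. The second follows from \eqref{snr} if $i<t$. If $i=t$, it follows from $d_t^2\le Dn+m\sigma_n^2=(1+o(1))\,m/\Gamma(D)$. Thus $\mathcal A_t'\subseteq\mathcal S$.
\end{proof}

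A channel strategy may use all the components of $Z$ to decide whether to activate one of them. The next lemma shows that this gives no advantage.

\begin{lemma}\label{lem:chan}
Fix a grid $s_0<\dots<s_M=\Gamma$ and $\eta>0$, and let $T=o(n)$. There is $c_0>0$ with the following property for large $n$. For every channel strategy of dimension $T$, with probability at least $1-e^{-c_0n}$, there exists an alarm time $\zeta$ such that
\[
(1-\epsilon)\Pb_0(\zeta\le\Gamma)\le\frac{|\supp Q(\Gamma)\setminus S|}{n}+\eta,\qquad
\err_\zeta(s_i)\le\frac{\dist^2(\xtrue,Q(s_i))}{n}+\eta\quad\text{for all }i.
\]
\end{lemma}
\begin{proof}
Let $\mathcal F_i$ be generated by the seed and by $Z$ on $[0,s_i]$, with $s_{-1}=0$. Given $\mathcal F_i$, the pairs $(\xtrue_j,Z_j(\cdot))$ are independent over $j$. Let $I_{ij}=\I\{j\in\supp Q(s_i)\}$ and $\widehat x^{\,i}_j=\psi_{s_i}(Z_j(s_i))$. Define $W=(W_*,W_0,\dots,W_M)$ by
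\[
W_*=\frac1n\sum_jI_{Mj}\I\{\xtrue_j=0\},\qquad W_i=\frac1n\sum_jI_{ij}(\widehat x^{\,i}_j)^2 .
\]
Let $\mathcal C$ be the set of vectors $\big(\Pb(X=0,\zeta\le\Gamma),(\E[\widehat X_{s_i}^2;\zeta\le s_i])_i\big)$, where $\zeta$ ranges over the alarm times with values in $\{s_0,\dots,s_M,\infty\}$. This set is bounded, and it is convex thanks to the seed. Fix $\eta'\in(0,1)$.

We first show that $W$ is close to $\mathcal C$. For a unit vector $\pi=(\pi_*,\pi_0,\dots,\pi_M)$ and $I\in\{0,1\}$, define by backward induction
\begin{align*}
V_M(z,I)&=I\,\pi_*\,\Pb(X=0\mid Z_\Gamma=z),\\
\widetilde V_i(z,I)&=\min_{I'\in\{I,1\}}\big\{I'\pi_i\psi_{s_i}(z)^2+V_i(z,I')\big\},\\
V_{i-1}(z,I)&=\E\big[\widetilde V_i(Z_{s_i},I)\mid Z_{s_{i-1}}=z\big].
\end{align*}
These functions are bounded, and $Y_{-1}:=V_{-1}(0,0)$ equals $\min_{\xi\in\mathcal C}\pi^\top\xi$. Put
\[
Y_i=\sum_{l=0}^i\pi_lW_l+\frac1n\sum_jV_i(Z_j(s_i),I_{ij}).
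\]
Since $I_{ij}\ge I_{i-1,j}$, with $I_{-1,j}=0$, we have
\[
Y_i-Y_{i-1}\ge\frac1n\sum_j\Big(\widetilde V_i(Z_j(s_i),I_{i-1,j})-V_{i-1}(Z_j(s_{i-1}),I_{i-1,j})\Big).
\]
Given $\mathcal F_{i-1}$, the right side is an average of bounded, independent, centered variables. The same is true of $\pi^\top W-Y_M$ given $\mathcal F_M$. By Hoeffding's inequality, $\pi^\top W\ge\min_{\xi\in\mathcal C}\pi^\top\xi-\eta'$ outside an event of exponentially small probability. Apply this to a fine finite net of unit vectors $\pi$. By convexity, $\dist(W,\mathcal C)<2\eta'$ outside an event of exponentially small probability.

Next, let $\Pi$ be the projector onto $Q(s_i)$. It is $\mathcal F_i$-measurable, and $\|\Pi\widehat x^{\,i}\|^2\le nW_i$. Given $\mathcal F_i$, the vector $\xtrue-\widehat x^{\,i}$ has bounded, independent, centered components. The unit sphere of $Q(s_i)$ has a $\frac12$-net of at most $5^T=e^{o(n)}$ points. By Hoeffding's inequality, outside an event of exponentially small probability,
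\[
\|\Pi(\xtrue-\widehat x^{\,i})\|\le\eta'\sqrt n,\qquad \|\xtrue\|^2\ge n(\E X^2-\eta').
\]
Hence
\[
\frac{\dist^2(\xtrue,Q(s_i))}{n}\ge\E X^2-\eta'-\big(\sqrt{W_i}+\eta'\big)^2\ge\E X^2-W_i-C\eta' .
\]
Choose $\zeta$ whose vector in $\mathcal C$ is within $2\eta'$ of $W$, use \eqref{err}, and take $\eta'$ small.
\end{proof}

\begin{theorem}\label{th:main}
Let Assumption \ref{ass:model} hold.
\begin{enumerate}
\item[(i)] Let Assumption \ref{ass:K} hold, let $D$ be accessible, and let $0\le\phi<\Phi(D)$. There is $c_1>0$ such that, for large $n$, every first-order method satisfies
\[
\Pb\big(\|x(K)-\xtrue\|^2\le Dn,\ N(K)\le\phi n\big)\le e^{-c_1n}.
\]
\item[(ii)] Let $D_0$ be accessible and $\eta\in(0,1)$. The method \eqref{method} uses a number of gradients independent of $n$. For every $D\in[D_0,\E X^2)$ there is an index $k$ such that, with high probability,
\[
\|q_k-\xtrue\|^2\le Dn,\qquad N(k)\le(\Phi(D)+\eta)\,n.
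\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Take a small $\eta>0$ and a grid of mesh at most $\eta$. Suppose that both $\mathcal S$ and the event of Lemma \ref{lem:chan} occur. For large $n$, we obtain an alarm time with
\[
(1-\epsilon)\Pb_0(\zeta\le\Gamma(D))\le\phi+\eta,\qquad\err_\zeta(s_i)\le c(s_i)+C\eta\quad\text{for all }i.
\]
Here $C$ does not depend on $\eta$ or on the grid, because $s_i\ge\Gamma(\E X^2)$. Proposition \ref{prop:lazy}(b) gives $\Phi(D)\le\phi+\eta+(C+1)\eta/\kappa(D)$, which is false for small $\eta$. Hence $\Pb(\mathcal S)\le e^{-c_0n}$ for every strategy, and Lemma \ref{lem:red} proves the claim.

(ii) All the $o(\cdot)$ terms below are in probability. With the vectors $g_i$ of Lemma \ref{lem:law}, put
\[
z_t^*=\gamma_t\xtrue+\sum_{i\le t}\bar a_ig_i .
\]
The components of $(\xtrue,z_0^*,\dots,z_t^*)$ are i.i.d.\ copies of $(X,Z_{\gamma_0},\dots,Z_{\gamma_t})$. We prove by induction on $t$ that
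\begin{equation}\label{ind}
\|\xtrue-q_t\|^2=n\,c(\gamma_t)+o(n),\qquad q_i^\top(\xtrue-q_t)=o(n)\quad(i\le t),
\end{equation}
and that $\|z_t-z_t^*\|=o(\sqrt n)$. For $t=0$, \eqref{ind} is the law of large numbers.

Suppose that \eqref{ind} holds up to $t$, and the estimate on $z$ up to $t-1$. Then the increments $q_i-q_{i-1}$, for $1\le i\le t$, have pairwise inner products $o(n)$. Moreover,
\[
\xtrue^\top(q_i-q_{i-1})=\|q_i-q_{i-1}\|^2+o(n)=n\big(c(\gamma_{i-1})-c(\gamma_i)\big)+o(n)\ge\kappa'n+o(n).
\]
Consequently, with high probability, round $t$ is well defined and $e_t^\top\xtrue>0$ if $t\ge1$. Also $\|v_t-(\xtrue-q_t)\|=o(\sqrt n)$, so $m/d_t^2\to\gamma_t$. Since $\chi_t\to1$, \eqref{gain} gives $a_t\to\bar a_t$.

In \eqref{law}, the last term and $g_t-P_tg_t$ have norms bounded in probability. Hence $h_t=\bar a_t(\xtrue-q_t)+g_t+o(\sqrt n)$. By \eqref{method},
\[
z_t-z_{t-1}=\bar a_t^2\,\xtrue+\bar a_tg_t+o(\sqrt n),
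\]
which gives $\|z_t-z_t^*\|=o(\sqrt n)$.

Both $q_{t+1,j}$ and $\I\{j\in J_{t+1}\}$ are bounded functions of $(z_{0,j},\dots,z_{t,j})$, continuous outside a Lebesgue null set. Their empirical moments with $\xtrue_j$ therefore converge to those of $\widehat X_{\gamma_t}\I\{\zeta'\le\gamma_t\}$ and $\I\{\zeta'\le\gamma_t\}$ with $X$. By \eqref{times}, this proves the first part of \eqref{ind} for $t+1$. The second part follows from
\[
\E\big[\widehat X_{\gamma_i}\I\{\zeta'\le\gamma_i\}(X-\widehat X_{\gamma_t})\big]=0\qquad(i\le t).
\]
This closes the induction. It also shows that $|J_{t+1}\setminus S|/n\to(1-\epsilon)\Pb_0(\zeta\le\gamma_t)$.

Given $D$, take $k=t+1$ with $\gamma_t\le\Gamma(D)<\gamma_{t+1}$. The limiting error is $c(\gamma_{t+1})<D$. By \eqref{strict}, the limit of $|J_k\setminus S|/n$, which bounds $N(k)/n$, is at most $\Phi(D)+\eta/2$.
\end{proof}

\begin{remark}\label{rem:noise}
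Part (ii) allows $\sigma_n=0$, but part (i) cannot allow it in general. If $\nu$ is uniform on $\{\pm1\}$, the single exact equation $(A^\top y)^\top x=\|y\|^2$ almost surely identifies $\xtrue$ in $\{0,\pm1\}^n$. This relies on extremely high precision. Suppose that noiseless measurements are rounded to multiples of $2^{-p}$. The roundings of $A\xtrue$ and $A\xtrue+2^{-p}n^{-2}w$ agree with probability $1-O(1/n)$. Hence the probability in (i) still tends to zero, provided $K(p+\log n)=o(n)$.
\end{remark}

\begin{remark}
Since the bound in (i) is exponential, a union bound extends it to methods that receive $o(n)$ bits of arbitrary side information. An example is the stepsize $\|A\|_2^{-2}$ of \cite{cer25}, stored in finite precision. Furthermore, if $\mmse(\gamma)>c(\gamma)$ for some $\gamma\le\Gamma(D)$, the same proof, with $\gamma$ on the grid, shows that error $Dn$ is out of reach. Thus accessibility excludes only borderline cases.
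\end{remark}

We turn to the second part of Problem \ref{thep}. For an index set $I$, let $x^I$ minimize $f$ among the vectors supported in $I$. The \emph{oracle solution} $x^S$ is unbiased, and it equals $\xtrue$ when $\sigma_n=0$. The next lemma shows that a nearly correct support can be repaired at little cost.

\begin{lemma}\label{lem:clean}
Let $\sigma_n^2\log n\to0$ and $\delta>\epsilon$. Put $\rho=1-\epsilon/\delta$ and $\xi^I=x^I-\rho^{-1}\nabla f(x^I)$. There are $\eta_0,c_0>0$ such that, with high probability, the following holds for every $I$ with $\Delta:=|I\triangle S|\le\eta_0n$. The singular values of the submatrix $A_I$ lie in $[c_0,2]$, and at most $\Delta/2$ indices satisfy $|\xi^I_j-\xtrue_j|>\xmin/3$.
\end{lemma}
\begin{proof}
Condition on $\xtrue$, with $|S|/n\to\epsilon$, and fix $I$. The vector $y^I=y-A_I\xtrue_I$ is independent of $A_I$. Its law is $\mathcal N(0,\varsigma^2I_m)$, with
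\[
\varsigma^2=\sigma_n^2+\|\xtrue_{I^c}\|^2/m\le\sigma_n^2+\xmax^2\Delta/m .
\]
The residual $r=y-Ax^I$ is the projection of $y^I$ onto the orthogonal complement of the range of $A_I$.

We use the standard tail bounds for Gaussian singular values and for chi-squared variables. Outside an event of probability $e^{-c_2n}$, the singular values of $A_I$ lie in $[c_0,2]$ and, if $\varsigma>0$,
\[
\Big|\frac{\|r\|^2}{\rho m\varsigma^2}-1\Big|\le\frac{\xmin}{6\xmax}.
\]
The constants $c_0,c_2>0$ do not depend on $\eta_0$, once $\eta_0$ is small. Hence, for small $\eta_0$, these bounds hold for all the sets $I$ simultaneously with high probability. If $\varsigma=0$, then $\xi^I=\xtrue$, so assume $\varsigma>0$.

Given $A_I$, the vector $(\xi^I-\xtrue)_I=(A_I^\top A_I)^{-1}A_I^\top y^I$ is a centered Gaussian. Given $A_I$ and $y^I$, the vector $A_{I^c}^\top r$ is Gaussian, with mean $\xtrue_{I^c}\|r\|^2/(m\varsigma^2)$ and covariance at most $\|r\|^2/m$ times the identity. Thus, when the bounds above hold for $I$, the restriction of $\xi^I-\xtrue$ to either $I$ or $I^c$ is a sum of two vectors. One has entries of magnitude at most $\xmin/6$. The other is conditionally a centered Gaussian, with covariance at most $C\varsigma^2$ times the identity.

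Let $p=\lfloor\Delta/4\rfloor+1$. By a union bound over positions and signs, $p$ entries of such a Gaussian exceed $\xmin/6$ in magnitude with probability at most $(2en/p)^p\exp(-p/(C\varsigma^2))$. At most $(en/p)^{4p}$ sets $I$ correspond to a given $p$. Finally,
\[
\varsigma^2\log(en/p)\le\sigma_n^2\log(en)+C(p/n)\log(en/p),
\]
which is arbitrarily small for small $\eta_0$ and large $n$. The total failure probability is then at most $\sum_{p=1}^n(p/(en))^p\to0$. Otherwise, each of $I$ and $I^c$ contains at most $\Delta/4$ exceptional indices.
\end{proof}

Define
\[
\delta^\star=\sup_{\gamma>0}\gamma\,\mmse(\gamma),\qquad\Phi_0=\lim_{D\downarrow0}\Phi(D)\quad\text{(with $\sigma=0$)}.
\]
If $\sigma=0$ and $\delta>\delta^\star$, every $D\in(0,\E X^2)$ is accessible, and $\Phi_0>0$ by Proposition \ref{prop:lazy}(d).

\begin{theorem}\label{th:ista}
Let Assumption \ref{ass:model} hold, with $\sigma_n^2\log n\to0$ and $\delta>\max\{\epsilon,\delta^\star\}$. Fix $\eta>0$.
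\begin{enumerate}
\item[(i)] Under Assumption \ref{ass:K}, every first-order method with $\|x(K)-\xtrue\|^2/n\to0$ in probability has $N(K)\ge(\Phi_0-\eta)n$ with high probability.
\item[(ii)] For every $\tau\in(0,1/2)$ there is a threshold controller with the following properties, with high probability. It has $N(k)\le(\Phi_0+\eta)n$ for all $k$. After $O(\log^2n)$ steps, the iterates of \eqref{ista} are supported in $S$ and converge linearly to $x^S$, with a ratio independent of $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Theorem \ref{th:main}(i), with $D$ such that $\Phi(D)>\Phi_0-\eta$.

For (ii), take a small $D$. Theorem \ref{th:main}(ii) gives a vector $q$ with $\|q-\xtrue\|^2\le Dn$, at the cost of at most $(\Phi_0+\eta/2)n$ false alarms. The set $I_0=\{j:|q_j|>\xmin/2\}$ satisfies
\[
|I_0\triangle S|\le4Dn/\xmin^2\le\eta_0n.
\]
Given $I_l$, run $O(\log n)$ steps of gradient descent restricted to $I_l$, from $0$ and with stepsize $1/4$. With high probability, $\|A\|_2\le C$ and $\|y\|\le C\sqrt n$. By Lemma \ref{lem:clean}, these steps compute $\xi^{I_l}$ with error less than $\xmin/6$. Let $I_{l+1}$ be the set where the computed vector exceeds $\xmin/2$ in magnitude. Lemma \ref{lem:clean} gives
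\[
|I_{l+1}\triangle S|\le|I_l\triangle S|/2 .
\]
After $\lceil\log_2n\rceil+1$ such updates the set equals $S$. The additional false alarms number at most $\sum_l|I_l\triangle S|\le8Dn/\xmin^2$, which is below $\eta n/2$ for small $D$.

By Lemma \ref{lem:emul}, a threshold controller performs all of this in $O(\log^2n)$ steps and ends at $x=0$. From then on, it sets $\lambda_j(k)=0$ on the final set and $\lambda_j(k)=|\nabla_jf(x(k))|$ elsewhere. Then \eqref{ista} is gradient descent restricted to $S$. It contracts towards $x^S$ with ratio at most $\max\{1-\tau c_0^2,|1-4\tau|\}<1$.
\end{proof}

\section{Explicit results for very sparse signals}\label{sec:ER}
We evaluate $\Phi_0$ in a strongly underdetermined regime. The law of the magnitudes enters through a single number,
\[
\theta=\sup_{u>0}\frac{M_\nu(u)}{u^2},\qquad M_\nu(u)=\int_{|x|\le u}x^2\,d\nu(x).
\]
We have $0<\theta\le1$, with $\theta=1$ only if the non-zero magnitudes are constant.

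\begin{proposition}\label{prop:sparse}
Fix $\nu$ and $\mu>\theta$. Let $\sigma=0$ and $\delta=2\mu\,\epsilon\log(1/\epsilon)$. Then $\delta>\max\{\epsilon,\delta^\star\}$ for small $\epsilon$, and
\[
\Phi_0=\epsilon^{\,\mu/\theta+o(1)}\qquad\text{as }\epsilon\to0 .
\]
\end{proposition}
\begin{proof}
Write $\Lambda=\log(1/\epsilon)$ and $\gamma=2\Lambda t$, so that $c(\gamma)=\epsilon\mu/t$. Let $G\sim\mathcal N(0,1)$.

For the upper bound, take $r\in(1,\mu/\theta)$ and $b>1$ with $b\theta r<\mu$. Take $t_0\in(0,\mu/\xmax^2)$, and put
\[
t_i=t_0b^i,\qquad s_i=2\Lambda t_i,\qquad u_i=\max\{\sqrt{r/t_i},\ \xmin/2\}.
\]
Let $\zeta$ be the level rule on the times $s_i$ with levels $s_iu_i$. Then
\[
\Pb_0(\zeta<\infty)\le\sum_i2\epsilon^{t_iu_i^2}=O(\epsilon^r).
\]
The error $\err_\zeta(s_i)$ is at most that of the estimator $(Z_{s_i}/s_i)\I\{|Z_{s_i}|\ge s_iu_i\}$. Therefore
\[
\frac{t_i}{\epsilon}\err_\zeta(s_i)\le\frac1{2\Lambda}+\frac{\E[G^2;G^2\ge2r\Lambda]}{2\Lambda\epsilon}+t_i\int x^2\,\Pb\big(|x+G/\sqrt{s_i}|<u_i\big)\,d\nu(x).
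\]
The first two terms tend to zero, since $r>1$. For the finitely many $i$ with $t_i\le4r/\xmin^2$, the third has upper limit at most $t_iM_\nu(u_i)\le\theta r$. For the other $i$, it is at most $t_i\xmax^2\epsilon^{t_i\xmin^2/4}$, which tends to zero uniformly.

By monotonicity of $\err_\zeta$, for small $\epsilon$,
\[
\sup_{\gamma>0}\frac{\err_\zeta(\gamma)}{c(\gamma)}\le\frac{\max\{t_0\xmax^2,\ b\theta r+o(1)\}}{\mu}<1 .
\]
Since $\mmse\le\err_\zeta$, this proves $\delta>\delta^\star$. It also shows that $\zeta$ is feasible for every $D$, so $\Phi_0=O(\epsilon^r)$. The inequality $\delta>\epsilon$ is clear.

For the lower bound, take $r>\mu/\theta$ and $u$ such that $rM_\nu(u)>\mu u^2$. Put $\gamma=2r\Lambda/u^2$. An alarm time that is feasible for a small enough $D$ satisfies
\[
\E[X^2;\zeta>\gamma]\le\err_\zeta(\gamma)\le\epsilon\mu u^2/r .
\]
Hence $\E[X^2;|X|\le u,\zeta\le\gamma]\ge\epsilon(M_\nu(u)-\mu u^2/r)$. Thus there is an $x$ with $|x|\le u$ such that $\Pb(\zeta\le\gamma\mid X=x)$ is at least a positive constant independent of $\epsilon$. The Neyman--Pearson lemma gives
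\[
\Pb_0(\zeta\le\gamma)\ge\Pb(G\ge u\sqrt\gamma+C)=\epsilon^{r+o(1)},
\]
with $C$ independent of $\epsilon$. Let $r\to\mu/\theta$ in both bounds.
\end{proof}

We can compare this value with the Lasso path, which ISTA follows when a common threshold is lowered slowly enough. By \cite{bay12,su17}, each fixed penalty of the noiseless Lasso corresponds to parameters $\alpha,\varsigma>0$ such that the normalized squared error tends to
\[
\delta\varsigma^2=\E\big(\soft_{\alpha\varsigma}(X+\varsigma G)-X\big)^2,
\]
and the number of false positives divided by $n$ tends to $2(1-\epsilon)\Pb(G>\alpha)$. If the error tends to zero along the path, then $\varsigma\to0$ and $\alpha\varsigma\to0$. The non-zero components then contribute $(1-o(1))\,\epsilon(1+\alpha^2)\varsigma^2$ to the right side, so $\limsup\alpha^2\le\delta/\epsilon$.

In the scaling of Proposition \ref{prop:sparse}, a Lasso path that reaches $\xtrue$ therefore raises at least $\epsilon^{\mu+o(1)}n$ false alarms. For magnitudes uniform in $(1,2)$, as in \cite{cer25}, we have $M_\nu(u)=(u^3-1)/3$ on $[1,2]$ and $\theta=7/12$. The optimum over threshold controllers is then $\epsilon^{12\mu/7+o(1)}n$ false alarms.

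\section{Conclusions}\label{sec:C}
We have determined the optimal tradeoff between error and false alarms for first-order methods with a sublinear number of iterations, under Gaussian measurements of linearly sparse random signals. Feedback cannot eliminate false alarms in this regime. It can reduce them to the value of a Brownian stopping problem, whose solution is to activate a component only when further progress requires it. With small noise and enough measurements, threshold control of ISTA approaches this value and converges to the unbiased solution.

The controller that we construct knows the signal law and uses the iterates as probes. It remains open how close a controller without this knowledge can come, and whether a purely componentwise law can attain $\Phi_0$. The tradeoff for non-Gaussian matrices is also open.

\begin{thebibliography}{99}
\bibitem{tib96} R. Tibshirani, ``Regression shrinkage and selection via the Lasso,'' \emph{J. Roy. Statist. Soc. B}, vol. 58, 1996.
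\bibitem{dau04} I. Daubechies, M. Defrise, and C. De Mol, ``An iterative thresholding algorithm for linear inverse problems with a sparsity constraint,'' \emph{Comm. Pure Appl. Math.}, vol. 57, 2004.
\bibitem{cer25} V. Cerone, S. M. Fosson, A. Re, and D. Regruto, ``Integral control of the proximal gradient method for unbiased sparse optimization,'' arXiv preprint, April 2025.
\bibitem{bal26} L. Ballotta, G. Joseph, W. Abbas, S. M. Fosson, C. R. Murthy, M. Nagahara, A. Olshevsky, K. Poe, and R. Vidal, ``Sparsity in control problems: Recent trends and open challenges,'' arXiv:2610.09787, 2026.
\bibitem{fri10} J. Friedman, T. Hastie, and R. Tibshirani, ``Regularization paths for generalized linear models via coordinate descent,'' \emph{J. Stat. Softw.}, vol. 33, 2010.
\bibitem{don09} D. L. Donoho, A. Maleki, and A. Montanari, ``Message-passing algorithms for compressed sensing,'' \emph{Proc. Natl. Acad. Sci.}, vol. 106, 2009.
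\bibitem{jia17} Y. Jiao, B. Jin, and X. Lu, ``Iterative soft/hard thresholding with homotopy continuation for sparse recovery,'' arXiv:1704.03121, 2017.
\bibitem{osh16} S. Osher, F. Ruan, J. Xiong, Y. Yao, and W. Yin, ``Sparse recovery via differential inclusions,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 41, 2016.
\bibitem{wai09} M. J. Wainwright, ``Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso),'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{fle12} A. K. Fletcher and S. Rangan, ``Orthogonal matching pursuit: A Brownian motion analysis,'' \emph{IEEE Trans. Signal Process.}, vol. 60, 2012.
\bibitem{su17} W. Su, M. Bogdan, and E. Cand\`es, ``False discoveries occur early on the Lasso path,'' \emph{Ann. Statist.}, vol. 45, 2017.
\bibitem{su18} W. Su, ``When is the first spurious variable selected by sequential regression procedures?'' \emph{Biometrika}, vol. 105, 2018.
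\bibitem{cel20} M. Celentano, A. Montanari, and Y. Wu, ``The estimation error of general first order methods,'' in \emph{Proc. COLT}, 2020.
\bibitem{mon22} A. Montanari and Y. Wu, ``Statistically optimal first order algorithms: A proof via orthogonalization,'' arXiv:2201.05101, 2022.
\bibitem{bol14} E. Bolthausen, ``An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model,'' \emph{Comm. Math. Phys.}, vol. 325, 2014.
\bibitem{bay11} M. Bayati and A. Montanari, ``The dynamics of message passing on dense graphs, with applications to compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{bra20} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, ``The gradient complexity of linear regression,'' in \emph{Proc. COLT}, 2020.
\bibitem{sim18} M. Simchowitz, A. El Alaoui, and B. Recht, ``Tight query complexity lower bounds for PCA via finite sample deformed Wigner law,'' in \emph{Proc. STOC}, 2018.
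\bibitem{jos14} A. Joseph and A. R. Barron, ``Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{bar12} A. R. Barron and S. Cho, ``High-rate sparse superposition codes with iteratively optimal estimates,'' in \emph{Proc. IEEE ISIT}, 2012.
\bibitem{dem19} A. De Masi, P. A. Ferrari, E. Presutti, and N. Soprano-Loto, ``Hydrodynamics of the $N$-BBM process,'' in \emph{Stochastic Dynamics Out of Equilibrium}, Springer, 2019.
\bibitem{bay12} M. Bayati and A. Montanari, ``The LASSO risk for Gaussian matrices,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\end{thebibliography}
\end{document}
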